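# On the Fundamental Limits of Function Approximation in Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous spaces, bilevel reinforcement learning (BRL) relies on a critic that only approximates the lower-level value function. We determine what this approximation costs. Suppose the reward has $p\ge2$ bounded derivatives in its parameter, and the critic class has metric entropy of order $u^{-\rho}$ at scale $u$ and mean-square error $\epsilon_{\rm approx}$. For episodic KL-regularized BRL, we show that $\tilde{\mathcal O}(\epsilon^{-\max\{1,\,p\rho/(2p-2)\}})$ trajectories suffice to reach squared hypergradient norm $\mathcal O(\epsilon+\epsilon_{\rm approx}^{1-1/p})$. We need no Polyak–Łojasiewicz (PL) condition, no Bellman completeness and no model of the upper-level value. Both exponents are optimal over all algorithms, for example for every Hölder class of critics.

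Single-level RL with the same critics needs $\Theta(\epsilon^{-1-\rho/2})$ trajectories and has error floor $\Theta(\epsilon_{\rm approx})$. BRL therefore amplifies approximation error. It is statistically easier than its own lower level when $\rho<2(p-1)$, and harder when $\rho>2(p-1)$. We also obtain the minimax rate for global optimization of the upper level.

## 1 Introduction

In BRL, a leader chooses a reward, a follower responds with an optimal policy, and the leader is scored on the resulting trajectories. The framework covers reward design and learning from human feedback [4, 5]. Gaur et al. [1] gave the first sample bound for continuous spaces. Under a PL condition, their theorem states that $\tilde{\mathcal O}(\epsilon^{-3})$ samples give squared hypergradient norm $\tilde{\mathcal O}(\epsilon+\epsilon_{\rm approx})$.

The role of $\epsilon_{\rm approx}$ has remained unclear. The estimator in [1] divides a difference of lower-level gradients by a penalty parameter $\sigma$. The proof carries the resulting factor $\sigma^{-2}$ on every lower-level error except $\epsilon_{\rm approx}$. Carrying it there too gives $\sigma^2+\epsilon_{\rm approx}/\sigma^2$, which is at best of order $\sqrt{\epsilon_{\rm approx}}$. A later analysis [2] identifies this division as an obstacle, and reaches $\tilde{\mathcal O}(\epsilon^{-2})$ when the values lie exactly in a fixed feature span.

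Two questions follow. Is the amplification of critic error a defect of penalty methods, or a property of BRL? And how many samples does BRL need when the critic class is rich enough to have no approximation error? We answer both.

**Key challenges and our approach.** The hypergradient depends on the derivative of the value function in the reward parameter, and a class that approximates a function need not approximate its derivative. We build a class for the derivative from finite differences of critics at many step sizes.

The second difficulty is that fitted critics converge too slowly to be plugged in. The usual correction learns additional adjoint functions, about which our assumptions say nothing. We replace them by weights on the samples, and use minimax duality to show that suitable weights exist at every stage of the Bellman recursion.

Our contributions are the following.

- **Optimal sample complexity.** We prove upper and lower bounds for BRL with general critic classes that match up to logarithms (Theorems 1 and 2).
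- **Optimal error floor.** The smallest attainable squared hypergradient norm is $\Theta(\epsilon_{\rm approx}^{1-1/p})$. For twice differentiable rewards, the square root is unavoidable.
- **Separation from single-level RL in both directions.** We locate the exact threshold, and also give the minimax rate for finding a global upper-level optimum (Theorems 3 and 4).

## 2 Related Works

**Table 1.** Samples needed for squared hypergradient norm $\epsilon$, above the error floor. Earlier rows concern discounted problems under their own assumptions. Our rows concern a fixed horizon and a fixed reward dimension.

| Reference | Continuous states | Critic | Samples | Matching lower bound |
|---|---|---|---|---|
| [6] | ✗ | tabular | $\tilde{\mathcal O}(\epsilon^{-3.5})$ | ✗ |
| [7] | ✗ | tabular | $\tilde{\mathcal O}(\epsilon^{-3})$ | ✗ |
| [1] | ✓ | fixed network, inexact | $\tilde{\mathcal O}(\epsilon^{-3})$ | ✗ |
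| [2] | ✓ | fixed features, realizable | $\tilde{\mathcal O}(\epsilon^{-2})$ | ✗ |
| This work | ✓ | fixed network, inexact | $\tilde{\mathcal O}(\epsilon^{-1})$ | ✓ |
| This work | ✓ | entropy $u^{-\rho}$, inexact | $\tilde{\mathcal O}(\epsilon^{-\max\{1,p\rho/(2p-2)\}})$ | ✓ |

**Bilevel optimization.** Penalty methods use $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic gradients in our normalization [8, 9], and this is optimal for first-order oracles [10]. Finite differences in the penalty parameter help under higher smoothness [11]. These results concern unbiased gradient oracles and do not address function approximation.

**Bilevel reinforcement learning.** Besides the works in Table 1, Saxena et al. [3] use the Boltzmann form of the optimal policy to obtain Hessian-free hypergradients in continuous spaces. A simulator that restarts from any state permits regularized planning without a critic [12, 13]. We assume only trajectory access. Fast rates for single-level KL-regularized learning appear in [22], and [21] shows that an optimal value can be cheaper to estimate than an optimal policy.

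**Functional estimation.** Correcting a regression with balancing weights is an established idea [14, 15]. Sequential versions exist under linear models [16] or with learned Riesz representers [17]. Our Lemma 1 needs neither. Our lower bounds combine hidden-sign mixtures, as in [18, 19], with polynomial moment matching, as in [20]. The exponent $1-1/p$ is that of the classical Landau–Kolmogorov inequality.

## 3 Problem Formulation

**Markov decision process.** States and actions lie in measurable spaces $\mathcal S$ and $\mathcal A$, and an episode has $H\ge2$ steps. The initial law $\nu$ and the transition kernels are unknown. The reference policy $\pi_{\rm ref}$ and the rewards $r_{\phi,h}:\mathcal S\times\mathcal A\to[-1,1]$, for $\phi\in\mathbb R^d$, are known. For $\beta>0$, the follower maximizes

$$J(\phi,\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r_{\phi,h}(s_h,a_h)-\beta\log\frac{d\pi_h}{d\pi_{\rm ref}}(a_h|s_h)\Big].$$

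The optimal policy is $d\pi_{\phi,h}/d\pi_{\rm ref}=e^{Q_{\phi,h}/\beta}/W_{\phi,h}$, where $W_{\phi,H+1}=1$ and

$$Q_{\phi,h}=r_{\phi,h}+\beta\,\mathbb E[\log W_{\phi,h+1}(s_{h+1})\mid s_h,a_h],\qquad W_{\phi,h}(s)=\int e^{Q_{\phi,h}(s,a)/\beta}\,\pi_{\rm ref}(da|s).\tag{1}$$

**Bilevel reinforcement learning.** The leader minimizes

$$\Phi(\phi)=G(\phi,\pi_\phi),\qquad G(\phi,\pi)=\mathbb E[\ell(\phi;\tau,\tau',y)].$$

Here $\ell$ is known, $\tau$ and $\tau'$ are independent trajectories of $\pi$, and the feedback $y$ is drawn from a fixed unknown law given $(\tau,\tau')$. Preference losses and single-trajectory costs are special cases.

A *sample* is one triple $Z=(\tau,\tau',y)$. An algorithm may choose its actions adaptively, but every episode starts from $\nu$.

**Existing approaches and limitations.** Penalty and implicit-gradient methods first approximate the follower's policy and then estimate its response to the reward. The policy error enters their hypergradient at first order. Section 6 shows that the hypergradient can often be estimated more accurately than the policy itself, so an optimal method must cancel this error.

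## 4 Proposed Approach

We collect all samples with $\pi_{\rm ref}$. Fix $\phi$ and a unit vector $v$, and let a dot denote the derivative along $v$. Equation (1) and its derivative give four regressions at each step:

$$\begin{aligned}
Q_h&=\mathbb E[r_h+\beta\log W_{h+1}\mid s_h,a_h],&\dot Q_h&=\mathbb E[\dot r_h+\beta\dot W_{h+1}/W_{h+1}\mid s_h,a_h],\\
W_h&=\mathbb E[e^{Q_h/\beta}\mid s_h],&\dot W_h&=\mathbb E[\beta^{-1}\dot Q_he^{Q_h/\beta}\mid s_h].
\end{aligned}\tag{2}$$

The likelihood ratio of a trajectory is $\Gamma(\tau)=\prod_he^{Q_h/\beta}/W_h$. Its logarithmic derivative is $S(\tau)=\sum_h(\dot Q_h/\beta-\dot W_h/W_h)$. Hence

$$\Phi=\mathbb E[\Gamma(\tau)\Gamma(\tau')\ell],\qquad \langle\nabla\Phi,v\rangle=\mathbb E\big[\Gamma(\tau)\Gamma(\tau')\big(\dot\ell+\ell S(\tau)+\ell S(\tau')\big)\big].\tag{3}$$

List $Q_h,\dot Q_h,W_h,\dot W_h$ for $h=H,\dots,1$, once for each trajectory, as $\theta_1^*,\dots,\theta_m^*$ with $m=8H$. Let $X_j$ be the part of $Z$ at which $\theta_j^*$ is evaluated. Then (2) and (3) take the nested form

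$$\theta_j^*(X_j)=\mathbb E[Y_j(\theta^*)\mid X_j]\quad(j\le m),\qquad \Psi=\mathbb E[Y_{m+1}(\theta^*)],\tag{4}$$

with $\Psi=\langle\nabla\Phi,v\rangle$. Here $Y_j(\theta)$ is a known function of $Z$ and of the numbers $\theta_1(X_1),\dots,\theta_{j-1}(X_{j-1})$. We write $\partial_j$ for the partial derivative in the $j$th number, and $B$ for a bound on these derivatives.

**Algorithm development.** We use $m$ fitting batches and $m+1$ correction batches, each with $n$ samples. Let $\mathbb P_j$ denote the average over correction batch $j$. Each $\theta_j^*$ has a finite class $\mathcal G_j$, built from the critics in Appendix C. Ties are broken by a fixed rule.

*Fit.* For $j=1,\dots,m$, choose $\hat\theta_j\in\mathcal G_j$ by least squares regression of $Y_j(\hat\theta)$ on $X_j$, using fitting batch $j$.

*Balance.* Put $w_{m+1}\equiv1$, $M_{m+1}=1$ and $M_j=B\sum_{i>j}M_i$. For $j=m,\dots,1$, choose weights $w_j\in[-M_j,M_j]^n$ on correction batch $j$ that minimize $\max_{g\in\mathcal G_j}|E_j(g)|$, where

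$$E_j(f)=\sum_{i>j}\mathbb P_i\big[w_i\,\partial_jY_i(\hat\theta)\,f(X_j)\big]-\mathbb P_j\big[w_jf(X_j)\big].\tag{5}$$

This is a linear program. It sees batch $j$ only through the values of $X_j$.

*Correct.* Return $\hat\Psi(\phi,v)=\mathcal L(\hat\theta)$, where

$$\mathcal L(\theta)=\mathbb P_{m+1}Y_{m+1}(\theta)+\sum_{j\le m}\mathbb P_j\big[w_j\big(Y_j(\theta)-\theta_j(X_j)\big)\big].\tag{6}$$

Let $L_\Phi$ bound $|\Phi|$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$.

> **Algorithm 1: Balanced hypergradient descent**
>
> 1. Draw the $2m+1$ batches once, and set $\phi_0=0$.
> 2. Fix a minimal $1/n$-net $\mathcal C$ of $\{\|\phi\|\le n\}$ and a minimal $1/2$-net $\mathcal V$ of the unit sphere.
> 3. For $t=0,\dots,n-1$:
>    - let $\bar\phi_t$ be the point of $\mathcal C$ nearest to $\phi_t$;
>    - let $g_t$ minimize $\max_{v\in\mathcal V}|\langle g,v\rangle-\hat\Psi(\bar\phi_t,v)|$ over $\|g\|\le L_\Phi$;
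>    - set $\phi_{t+1}=\phi_t-g_t/L_\Phi$.
> 4. Return a uniformly random $\hat\phi\in\{\phi_0,\dots,\phi_{n-1}\}$.

Replacing $\mathcal V$ by the coordinate vectors needs only $d$ estimates per iteration, and multiplies the bound in Theorem 1 by $d$.

## 5 Theoretical Analysis

**Assumption 1.** For an integer $p\ge2$ and a constant $L\ge2$, the reward is $C^p$ in $\phi$, with derivatives of orders $1,\dots,p$ bounded by $L$ in operator norm. The loss is $C^2$ in $\phi$, with $|\ell|,\|\nabla\ell\|,\|\nabla^2\ell\|\le L$.

The case $p=2$ corresponds to the Lipschitz reward gradient assumed in [1].

**Assumption 2.** A class $\mathcal F$ of critics $\mathcal S\times\mathcal A\to[-H,H]$ is given. For every $\phi$ and $h$, some $f\in\mathcal F$ satisfies

$$\mathbb E^{\pi_{\rm ref}}\big(f(s_h,a_h)-Q_{\phi,h}(s_h,a_h)\big)^2\le\epsilon_{\rm approx}\le1.$$

This is the critic assumption of [1], imposed only for the optimal policy and only under the reference distribution.

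**Assumption 3.** The sup-norm covering numbers satisfy $\log\mathcal N(\mathcal F,u)\le Du^{-\rho}$ for $u\in(0,1]$, where $\rho>0$.

A fixed network with bounded inputs, bounded weights and Lipschitz activations satisfies this for every $\rho>0$.

For the lower bounds, the class must actually be this rich. We say that $\mathcal F$ *interpolates* a set $S_0$ of states at scale $u$ if, for two fixed actions written $\pm1$, every function $S_0\times\{\pm1\}\to[-u,u]$ is the restriction of a critic. We call $\mathcal F$ *regular* if it satisfies Assumption 3, contains $0$, and interpolates $\lfloor c_0u^{-\rho}\rfloor$ states at every scale $u\in(0,1]$, for some $c_0>0$.

For example, take $\mathcal S=[0,1]^k$ and a finite set of at least two actions. The unit ball of $\alpha$-Hölder functions is regular with $\rho=k/\alpha$. The entropy bound is classical [25, Theorem 2.7.1], and disjoint bumps of width proportional to $u^{1/\alpha}$ give the interpolation.

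Throughout, $n\ge2$ and

$$\bar\rho=\frac{p\rho}{p-1}.$$

Constants $C,c>0$ may depend on $H,\beta,p,L,D,\rho,c_0$. They never depend on $n$, $d$ or $\epsilon_{\rm approx}$. The algorithm knows the constants in the assumptions.

**Main Result.**

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses $(16H+1)n$ samples and satisfies*

$$\mathbb E\|\nabla\Phi(\hat\phi)\|^2\le C\Big(\frac{d\log n}{n}+n^{-\min\{1,\,2/\bar\rho\}}\log^2n+\epsilon_{\rm approx}^{1-1/p}\Big).$$

*Thus $\tilde{\mathcal O}(d\epsilon^{-1}+\epsilon^{-\bar\rho/2})$ samples give $\mathcal O(\epsilon+\epsilon_{\rm approx}^{1-1/p})$.*

**Theorem 2.** *Let $\mathcal F$ be any regular class. For every adaptive algorithm using $n$ samples, some problem satisfying Assumptions 1–3 has*

$$\mathbb E\|\nabla\Phi(\hat\phi)\|^2\ge c\Big(\frac1n+(n\log^2n)^{-2/\bar\rho}+\epsilon_{\rm approx}^{1-1/p}\Big).$$

*Given $0\in\mathcal F$ and two actions, the first term needs only six states interpolated at a constant scale, and the last needs only an infinite state space.*

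For $p=2$ and Hölder critics, the sample complexity is therefore $\tilde\Theta(\epsilon^{-\max\{1,k/\alpha\}})$ and the floor is $\Theta(\sqrt{\epsilon_{\rm approx}})$.

**Remark (differences with [1]).** The follower in [1] is confined to a parametric class satisfying a PL condition. Ours is optimal among all policies, as in [6, 7]. Theorem 2 is therefore not a counterexample to the statement in [1]. It shows that no algorithm has a floor linear in $\epsilon_{\rm approx}$ for the true optimal response.

### 5.1 Proof sketch of Theorem 1

Define the worst-case Rademacher complexity

$$\mathfrak R_n(\mathcal G)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_ig(x_i),$$

where the $\varepsilon_i$ are independent uniform signs. The main tool applies to any system of the form (4).

**Lemma 1.** *In (4), let each $\theta_j^*$ take values in a closed interval $I_j\subset[-B,B]$. Let each $Y_j$ be $C^2$ on $I_1\times\dots\times I_{j-1}$, and let it and its first and second partial derivatives be bounded by $B$. Suppose each finite class $\mathcal G_j$ is $I_j$-valued, has $\mathfrak R_n(\mathcal G_j)\le\eta$, and contains some $g_j^*$ with $\|g_j^*(X_j)-\theta_j^*(X_j)\|_2\le\eta$. Then for $\zeta\ge1$, with probability at least $1-Ce^{-\zeta}$,*

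$$|\hat\Psi-\Psi|\le C\big(\eta+\sqrt{\zeta/n}\big),$$

*where $C$ depends only on $m$ and $B$.*

The fitted functions have errors of order at most $\sqrt\eta$. The weights cancel the linear effect of these errors, and only their squares remain.

It remains to find classes for $\dot Q$ and $\dot W$. A finite difference with step $b$, formed from critics of accuracy $u$, approximates the derivative to accuracy $b^{p-1}+u/b$. The best step gives $u^{1-1/p}$. This turns $\rho$ into $\bar\rho$, and $\epsilon_{\rm approx}$ into $\epsilon_{\rm approx}^{1-1/p}$. A union bound over the nets then lets us reuse the same data in every iteration.

## 6 Single-Level RL and Global Optimization: Two Comparisons

We first fix $\phi$ and consider the lower level alone. Its value gap is a KL divergence, so it is a squared error, as $\|\nabla\Phi\|^2$ is. Below, infima range over algorithms using $n$ samples. Suprema range over problems satisfying Assumptions 1–3 for a given regular class.

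**Theorem 3.** *For the lower-level problem,*

$$\inf\sup\ \mathbb E\big[J(\phi,\pi_\phi)-J(\phi,\hat\pi)\big]=\Theta\big(n^{-2/(2+\rho)}+\epsilon_{\rm approx}\big).$$

**Theorem 4.** *Fix $d$ and $R\ge4$, and require $\|\hat\phi\|\le R$. Then*

$$\inf\sup\ \mathbb E\Big(\Phi(\hat\phi)-\min_{\|\phi\|\le R}\Phi(\phi)\Big)^2=\tilde\Theta\big(n^{-\min\{1,\,2/\rho\}}\big)+\Theta(\epsilon_{\rm approx}).$$

**Table 2.** Minimax costs with the same regular critic class.

| Quantity to be made at most $\epsilon$ | Samples | Floor |
|---|---|---|
| Follower's value gap | $\Theta(\epsilon^{-1-\rho/2})$ | $\Theta(\epsilon_{\rm approx})$ |
| Squared hypergradient norm | $\tilde\Theta(\epsilon^{-\max\{1,\bar\rho/2\}})$ | $\Theta(\epsilon_{\rm approx}^{1-1/p})$ |
| Leader's squared optimality gap | $\tilde\Theta(\epsilon^{-\max\{1,\rho/2\}})$ | $\Theta(\epsilon_{\rm approx})$ |

The first two exponents cross at $\rho=2(p-1)$. For example, take $p=2$ and Lipschitz critics on $[0,1]^k$. For $k=1$, BRL costs $\epsilon^{-1}$ and its lower level costs $\epsilon^{-3/2}$. For $k=10$, BRL costs $\epsilon^{-10}$ and its lower level costs $\epsilon^{-6}$.

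## 7 Conclusion

We determined the sample complexity and the error floor of episodic BRL with general critics. Both depend on the smoothness of the reward parameterization, and both differ from their single-level counterparts.

The results are statistical. The regressions and linear programs may be very large, and our constants grow exponentially in a polynomial of $H$ and $1/\beta$. We have not proved the upper bounds for infinite horizons. Obtaining the same exponents efficiently, with polynomial horizon dependence under a coverage assumption, remains open.

## References

[1] M. Gaur, U. Singh, A. S. Bedi, R. Pasupathy, V. Aggarwal. On the sample complexity bounds of bilevel reinforcement learning. NeurIPS, 2025.

[2] M. Gaur, N. Saxena, V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500.

[3] N. Saxena, M. Gaur, V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849.

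[4] S. Chakraborty et al. PARL: A unified framework for policy alignment in reinforcement learning from human feedback. ICLR, 2024.

[5] H. Shen, Z. Yang, T. Chen. Principled penalty-based methods for bilevel reinforcement learning and RLHF. ICML, 2024.

[6] Y. Yang, B. Gao, Y. Yuan. Bilevel reinforcement learning via the development of hyper-gradient without lower-level convexity. AISTATS, 2025.

[7] S. Zeng, S. Bhatt, S. Ganesh, A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. AISTATS, 2026.

[8] J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024.

[9] L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization. COLT, 2024.

[10] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

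[11] L. Chen, J. Li, E. M. Chayti, J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937.

[12] J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. NeurIPS, 2019.

[13] M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

[14] S. Athey, G. Imbens, S. Wager. Approximate residual balancing. JRSS B, 2018.

[15] D. Hirshberg, S. Wager. Augmented minimax linear estimation. Annals of Statistics, 2021.

[16] D. Viviano, J. Bradic. Dynamic covariate balancing. arXiv:2103.01280.

[17] V. Chernozhukov, W. Newey, R. Singh, V. Syrgkanis. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

[18] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. Electronic Journal of Statistics, 2009.

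[19] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[20] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

[21] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

[22] H. Zhao, C. Ye, Q. Gu, T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.

[23] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.

[24] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[25] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Proof of Lemma 1

We use three standard facts [23, Chapter 26].

- Taking a convex hull, or composing with a 1-Lipschitz map, does not increase $\mathfrak R_n$.
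- A finite class bounded by $M$ has $\mathfrak R_n(\mathcal G)\le M\sqrt{2\log|\mathcal G|/n}$.
- If $\psi(z,\cdot)$ is uniformly bounded and uniformly Lipschitz, then the average $\mathbb P$ over $n$ independent samples satisfies, with probability at least $1-2e^{-\zeta}$,

$$\sup_{f\in\mathcal K}\big|(\mathbb P-\mathbb E)\psi(Z,f(X))\big|\le C\big(\mathfrak R_n(\mathcal K)+\sqrt{\zeta/n}\big).\tag{7}$$

Put $\bar\eta=\eta+\sqrt{\zeta/n}$ and $\Delta_j=\theta_j^*-\hat\theta_j$. The proof intersects $\mathcal O(m^2)$ events, each failing with probability at most $2e^{-\zeta}$.

**Step 1: the fits.** Condition on the fits before $j$, and let $\tilde\theta_j=\mathbb E[Y_j(\hat\theta)\mid X_j]$. Then $\|\tilde\theta_j-\theta_j^*\|_2\le B\sum_{i<j}\|\Delta_i\|_2$. The population squared loss of $g$ equals $\|g-\tilde\theta_j\|_2^2$ plus a constant. So (7) gives

$$\|\hat\theta_j-\tilde\theta_j\|_2^2\le\|g_j^*-\tilde\theta_j\|_2^2+C\bar\eta.$$

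Since $\|g_j^*-\theta_j^*\|_2^2\le2B\eta$, we obtain $\|\Delta_j\|_2^2\le C(\bar\eta+\sum_{i<j}\|\Delta_i\|_2^2)$. By induction, $\|\Delta_j\|_2^2\le C\bar\eta$ for all $j$.

The correction batches are independent of the fits. Hoeffding's inequality therefore gives, for all $i$ and $j$,

$$\mathbb P_i\,\Delta_j(X_j)^2\le C\bar\eta,\qquad \mathbb P_i\,|\theta_j^*-g_j^*|(X_j)\le C\bar\eta.\tag{8}$$

**Step 2: good weights exist.** Let $\mathcal K_j$ be the convex hull of $\mathcal G_j\cup-\mathcal G_j$. Then $\max_{\mathcal G_j}|E_j|=\max_{\mathcal K_j}E_j$. The expression (5) is linear in $f$ and affine in $w_j$, and both range over finite-dimensional compact convex sets. By the minimax theorem,

$$\begin{aligned}
\min_{w_j}\max_{f\in\mathcal K_j}E_j(f)&=\max_{f\in\mathcal K_j}\Big\{\sum_{i>j}\mathbb P_i\big[w_i\,\partial_jY_i(\hat\theta)f(X_j)\big]-M_j\,\mathbb P_j|f(X_j)|\Big\}\\
&\le B\sum_{i>j}M_i\max_{f\in\mathcal K_j}\big(\mathbb P_i|f(X_j)|-\mathbb P_j|f(X_j)|\big).
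\end{aligned}$$

The inequality uses $|w_i\,\partial_jY_i|\le BM_i$ and the definition of $M_j$. The last line contains no weights, so their dependence on the data is irrelevant.

Write $U_g=n^{-1}\sum_i\varepsilon_ig(x_i)$ and fix $g_0\in\mathcal G_j$. Then

$$\max_g|U_g|\le|U_{g_0}|+\max_g(U_g-U_{g_0})+\max_g(U_{g_0}-U_g).$$

Taking expectations gives $\mathfrak R_n(\mathcal K_j)\le B/\sqrt n+2\eta$. Apply (7) with $\psi=|\cdot|$ to batches $i$ and $j$, which have the same law. The chosen weights then satisfy

$$\max_{g\in\mathcal G_j}|E_j(g)|\le C\bar\eta.\tag{9}$$

**Step 3: the true functions.** Fix $j\le m$. Condition on the fitting batches, on correction batches $i>j$, and on the values of $X_j$ in correction batch $j$. The weights $w_j$ are now fixed. By (4), the residuals $Y_j(\theta^*)-\theta_j^*(X_j)$ in batch $j$ are independent, centered and bounded.

Apply Hoeffding's inequality to each of these averages, and to $\mathbb P_{m+1}Y_{m+1}(\theta^*)$. This gives $|\mathcal L(\theta^*)-\Psi|\le C\bar\eta$.

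**Step 4: expansion.** Expand (6) around $\hat\theta$ with the weights held fixed. Taylor's theorem and (8) give

$$\Big|\mathcal L(\theta^*)-\mathcal L(\hat\theta)-\sum_jE_j(\Delta_j)\Big|\le C\sum_{i,j}\mathbb P_i\,\Delta_j(X_j)^2\le C\bar\eta.$$

Finally, $E_j(\Delta_j)=E_j(g_j^*)-E_j(\hat\theta_j)+E_j(\theta_j^*-g_j^*)$. The first two terms are bounded by (9). The third is bounded by (8), because the weights are bounded. Combining this with Step 3 proves the lemma. ∎

## B Proof of Theorem 1

Put $\delta=\sqrt{\epsilon_{\rm approx}}$, and define

$$\eta_0=\delta+n^{-1/\max\{2,\rho\}}\log n,\qquad \eta_1=\delta^{1-1/p}+n^{-1/\max\{2,\bar\rho\}}\log n.$$

Note that $\eta_0\le\eta_1$.

**Regularity.** By (1), $|Q_{\phi,h}|\le H$ and $e^{-H/\beta}\le W_{\phi,h}\le e^{H/\beta}$. The exponential and the logarithm have bounded derivatives on these ranges. Backward induction and the chain rule show that the $\phi$-derivatives of $Q$ and $W$ up to order $p$ are bounded by $C$. Bounded convergence justifies differentiation under the integrals. This proves (2) and (3), and shows that we may take $L_\Phi\le C$.

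Choose intervals $I_j$ containing the ranges of the functions in (2), with $I_j=[e^{-H/\beta},e^{H/\beta}]$ for each $W_h$. The functions $Y_j$ then satisfy the bounds in Lemma 1 for a constant $B$.

**Classes.** The map $f\mapsto\int e^{f/\beta}d\pi_{\rm ref}$ is $C$-Lipschitz in sup norm on functions bounded by $H$. By Jensen's inequality it is also $C$-Lipschitz in $L^2$ under the reference law. Its image $\mathcal W$ of $\mathcal F$ therefore has entropy at most $Cu^{-\rho}$, and approximates every $W_{\phi,h}$ within $C\delta$.

Apply Lemma 2 of Appendix C to $z\mapsto Q_{\phi+zv,h}$ with the class $\mathcal F$, and to $z\mapsto W_{\phi+zv,h}$ with the class $\mathcal W$. Clip the resulting functions to $I_j$. Clipping increases neither approximation error nor Rademacher complexity. These are the classes $\mathcal G_j$, and Lemma 1 applies with $\eta=C\eta_1$.

**Uniform accuracy.** We have $|\mathcal C||\mathcal V|\le(15n^2)^d$. Take $\zeta=Cd\log n$. With probability at least $1-1/n$, all $\phi\in\mathcal C$ and $v\in\mathcal V$ satisfy

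$$|\hat\Psi(\phi,v)-\langle\nabla\Phi(\phi),v\rangle|\le e_n:=C\big(\eta_1+\sqrt{d\log n/n}\big).$$

Each step of the algorithm has length at most 1, so the iterates stay in the ball covered by $\mathcal C$. The vector $\nabla\Phi(\bar\phi_t)$ is feasible in the definition of $g_t$. Hence $|\langle g_t-\nabla\Phi(\bar\phi_t),v\rangle|\le2e_n$ on $\mathcal V$, and

$$\|g_t-\nabla\Phi(\phi_t)\|\le4e_n+L_\Phi/n.$$

**Descent.** Smoothness gives

$$\Phi(\phi_{t+1})\le\Phi(\phi_t)-\frac{\|\nabla\Phi(\phi_t)\|^2}{2L_\Phi}+\frac{\|g_t-\nabla\Phi(\phi_t)\|^2}{2L_\Phi}.$$

Summing and using $|\Phi|\le L_\Phi$ yields $n^{-1}\sum_t\|\nabla\Phi(\phi_t)\|^2\le C(e_n^2+1/n)$. The failure event adds at most $L_\Phi^2/n$ to the expectation. ∎

## C Supplementary Lemma for Theorem 1

**Lemma 2.** *Let $\mathcal U$ be a class bounded by $B_0$, with $\log\mathcal N(\mathcal U,u)\le B_0u^{-\rho}$ for $u\le1$. There are finite classes $\mathcal G^0,\mathcal G^1$ with $\mathfrak R_n(\mathcal G^i)\le C\eta_i$ and the following property.*

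*Let $\mu$ be any probability measure. Let $(f_z)_{z\in\mathbb R}$ be $C^p$ in $z$, with $|\partial_z^if_z|\le B_0$ for $i\le p$. Suppose each $f_z$ is within $B_0\delta$ of a member of $\mathcal U$ in $L^2(\mu)$. Then, in $L^2(\mu)$, $f_0$ is within $C\eta_0$ of $\mathcal G^0$, and $\dot f=\partial_zf_z|_{z=0}$ is within $C\eta_1$ of $\mathcal G^1$.*

*Proof.* **A common construction.** Let $\varrho>0$, and let $1=u_0>\dots>u_J\ge n^{-1/\max\{2,\varrho\}}$ be scales with $u_{j+1}\le u_j/2$. Let $\mathcal D_j$ be finite classes with $\log|\mathcal D_j|\le Cu_j^{-\varrho}$, and put $\mathcal D_{-1}=\{0\}$. Writing $[x]_a$ for $x$ clipped to $[-a,a]$, define

$$\mathcal G=\Big\{\sum_{j=0}^J[g_j-g_{j-1}]_{Ku_j}\ :\ g_j\in\mathcal D_j\Big\},$$

where $K$ is a large constant. The finite-class bound, applied to each summand, gives

$$\mathfrak R_n(\mathcal G)\le\frac C{\sqrt n}\sum_{j=0}^Ju_j^{1-\varrho/2}\le Cn^{-1/\max\{2,\varrho\}}\log n.$$

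Indeed, $J\le\log_2n$. Each term of the sum is at most $1$ if $\varrho\le2$, and at most $n^{1/2-1/\varrho}$ otherwise.

**The class $\mathcal G^0$.** Take $\varrho=\rho$, $u_j=2^{-j}$, and $J$ as large as allowed. Let $\mathcal D_j$ be a minimal $u_j$-net of $\mathcal U$. Choose $f\in\mathcal U$ within $B_0\delta$ of $f_0$, and let $g_j$ be its nearest net points. No clipping occurs, so the sum equals $g_J$. Its error is at most $B_0\delta+u_J\le C\eta_0$.

**The class $\mathcal G^1$.** Take $\varrho=\bar\rho$, $b_j=2^{-j}$ and $u_j=b_j^{p-1}$. Let $J$ be the largest index with

$$u_J\ge\max\{\delta^{1-1/p},\ n^{-1/\max\{2,\bar\rho\}}\}.$$

Then $u_J\le C\eta_1$ and $\delta/b_J\le u_J$.

By Lagrange interpolation, there are numbers $\gamma_0,\dots,\gamma_{p-1}$ with $\sum_i\gamma_iP(i)=P'(0)$ for all polynomials of degree less than $p$. Taylor's theorem gives

$$\Big|b_j^{-1}\sum_i\gamma_if_{ib_j}-\dot f\Big|\le Cu_j.$$

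Let $\mathcal D_j$ consist of all functions $b_j^{-1}\sum_i\gamma_if^{(i)}$, with each $f^{(i)}$ in a minimal $b_j^p$-net of $\mathcal U$. Then $\log|\mathcal D_j|\le pB_0b_j^{-p\rho}=pB_0u_j^{-\bar\rho}$, as required.

Replace each $f_{ib_j}$ first by its $L^2$ approximant in $\mathcal U$, and then by the nearest net point. This gives $g_j\in\mathcal D_j$ with

$$g_j=\dot f+\alpha_j+e_j,\qquad\|\alpha_j\|_\infty\le Cu_j,\qquad\|e_j\|_2\le C\delta/b_j.$$

Put $\alpha_{-1}=-\dot f$ and $e_{-1}=0$. Choose $K$ so that $|\alpha_j-\alpha_{j-1}|\le Ku_j$ for every $j$. Clipping then changes $g_j-g_{j-1}$ by at most $|e_j-e_{j-1}|$ at each point. The clipped sum is therefore within $C\delta\sum_{j\le J}b_j^{-1}\le Cu_J$ of $g_J$ in $L^2(\mu)$. Also $\|g_J-\dot f\|_2\le Cu_J$, which proves the claim. ∎

## D Proof of Theorem 2

**The instances.** Everything will depend on one coordinate of $\phi$, so take $d=1$. Fix $u,b\in(0,1]$ and put $\omega=u^{-1/p}$. Take distinct states $s^1,\dots,s^N,x_+,x_-,z_+,z_-$. The reference policy is uniform on the actions $\pm1$, and any other action behaves like $+1$.

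The only nonzero rewards are $r_{\phi,2}(x_\pm,\cdot)=\pm u\sin\omega\phi$. The feedback is constant, and the loss is

$$\ell=\mathbf 1\{s_2=z_+\}-\mathbf 1\{s_2=z_-\}+bu\cos\omega\phi,$$

where $s_2$ is the second state of $\tau$.

The unknowns are the initial probabilities $\nu_i$ of the states $s^i$, and signs $\xi_i,\chi_i\in\{\pm1\}$. From $(s^i,a)$, the next state is $x_{a\xi_i}$ or $z_{a\xi_i\chi_i}$, each with probability $1/2$. All other transitions are fixed and known.

Assumption 1 holds because $u\omega^j\le1$ for $j\le p$. We have $Q_{\phi,1}(s^i,a)=\tfrac12a\xi_iu\sin\omega\phi$, $Q_{\phi,2}=r_{\phi,2}$, and $Q_{\phi,h}=0$ for $h>2$. So Assumption 2 holds if the $N+4$ states are interpolated at scale $u$. It also holds, with the zero critic, if $u\le\delta$.

The follower's mean action at $s^i$ is $\xi_i\tanh(u\sin(\omega\phi)/(2\beta))$. With $A=\sum_i\nu_i\chi_i$, this gives

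$$\Phi(\phi)=\frac A2\tanh\Big(\frac{u\sin\omega\phi}{2\beta}\Big)+bu\cos\omega\phi.\tag{10}$$

Differentiating,

$$\Phi'(\phi)=u^{1-1/p}\big(A\,k(\phi)\cos\omega\phi-b\sin\omega\phi\big),\qquad k(\phi)\ge k_0:=\frac{1}{4\beta\cosh^2(1/(2\beta))}.\tag{11}$$

**Lemma 3.** *In each case below, no algorithm using $n$ samples identifies the sign of $A$ with probability at least $3/4$ on every instance with $|A|\ge b$.*

*(a) $N=2$ and $b=1/(8\sqrt n)$.*

*(b) $b=1/48$, $N\ge96n\lceil\log_2N\rceil^2$, and $N$ exceeds an absolute constant.*

*Proof.* (a) Take $\xi=(1,1)$, $\chi=(1,-1)$ and $\nu_1=(1\pm b)/2$, so that $A=\pm b$. Only the initial laws differ. The divergence over $2n$ episodes is at most $2nb\log\frac{1+b}{1-b}\le6nb^2$. By Pinsker's inequality, the total variation distance is less than $1/4$. The two error probabilities of any test therefore sum to more than $3/4$.

(b) One visit to $s^i$ reveals nothing about $\chi_i$ when $\xi_i$ is uniform. We choose the initial law so that the states visited repeatedly reveal almost nothing about $A$ either.

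*Moment matching.* Put $q=\lceil\log_2N\rceil\ge3$ and $\lambda_*=1/(4q^2)$. Markov's polynomial inequality states that $\|P'\|_{[0,1]}\le2q^2\|P\|_{[0,1]}$ when $\deg P\le q$. Hence

$$\|P\|_{[0,1]}\le\|P\|_{[\lambda_*,1]}+\tfrac12\|P\|_{[0,1]},$$

and so $|P(0)|\le2\|P\|_{[\lambda_*,1]}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa$ on $[\lambda_*,1]$ with

$$\int P\,d\kappa=P(0)\quad(\deg P\le q),\qquad1\le\|\kappa\|\le2.$$

Expanding the exponential gives $\int e^\lambda d\kappa\ge1-4/(q+1)!\ge1/2$. Define

$$\tilde\kappa(d\lambda)=\frac{\lambda_*e^\lambda}{6\lambda}\,\kappa(d\lambda),\qquad\text{so that }\|\tilde\kappa\|\le e/3<1.$$

*Two priors.* Fix a hypothesis $\varsigma\in\{\pm1\}$. Independently for each $i$, draw $\lambda_i$ from $|\tilde\kappa|$, putting the missing mass at $0$. Let $\chi_i$ be $\varsigma$ times the sign of $\tilde\kappa$ at $\lambda_i$, taking that sign to be $+1$ at $0$. Draw a uniform sign $\xi_i$ and a count $K_i\sim\text{Poisson}(\lambda_i)$. Set $\nu_i=\lambda_i/\sum_j\lambda_j$ when the sum is positive.

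We have $\lambda_*/6\le\mathbb E\lambda_i\le\lambda_*$ and $\varsigma\,\mathbb E[\lambda_i\chi_i]\ge\lambda_*/12$. Put $\Lambda=N\lambda_*$. Each of the three sums below has variance at most $2\Lambda$. For large $N$, Chebyshev's inequality shows that with probability at least $0.99$,

$$\sum_i\lambda_i\le2\Lambda,\qquad\varsigma\sum_i\lambda_i\chi_i\ge\frac\Lambda{24},\qquad\sum_iK_i\ge\frac\Lambda{12}\ge2n.\tag{12}$$

On this event, $\varsigma A\ge1/48$.

*A test.* Suppose an algorithm as in the statement exists. Shuffle a list containing $K_i$ copies of each $s^i$, and run the algorithm with the first $2n$ entries as initial states. If the list is too short, guess arbitrarily. Given the instance and the length of the list, the entries are independent draws from $\nu$. By (12), the test identifies $\varsigma$ with error probability at most $0.26$ under each hypothesis.

*No such test exists.* Let $O_i=(K_i,\ \chi_i\mathbf 1\{K_i\ge2\})$. Given $(O_i)_{i\le N}$, the law of the interaction does not depend on $\varsigma$. Indeed, if $K_i\ge2$, then $\chi_i$ is given and $\xi_i$ is uniform. If $K_i=1$, the only sign that can be observed is $\xi_i$ or $\xi_i\chi_i$, and either is uniform.

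The total variation distance between the two laws of $O_i$ is

$$\sum_{j\ge2}\Big|\int\frac{e^{-\lambda}\lambda^j}{j!}\,d\tilde\kappa\Big|=\frac{\lambda_*}6\sum_{j\ge2}\frac1{j!}\Big|\int\lambda^{j-1}d\kappa\Big|\le\frac{\lambda_*}3\sum_{j\ge q+2}\frac1{j!}\le\frac{2^{-q}}{100}.$$

The distance for all $N$ states is thus at most $0.01$. The two error probabilities must sum to at least $0.99$, a contradiction. ∎

**Completing the proof.** Given an algorithm's output $\hat\phi$, guess that $A>0$ exactly when $\sin(2\omega\hat\phi)\ge0$. If $|A|\ge b$ and the guess is wrong, the two terms in (11) do not have opposite signs. Therefore

$$|\Phi'(\hat\phi)|\ge\min\{k_0,1\}\,b\,u^{1-1/p}.$$

In either case of Lemma 3, some instance makes the guess wrong with probability more than $1/4$. On that instance,

$$\mathbb E|\Phi'(\hat\phi)|^2\ge c\,b^2u^{2-2/p}.$$

We apply this three times.

1. Use case (a), with a constant scale $u_*$ at which six states are interpolated. This gives $c/n$.
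2. Use case (b), with $N\le Cn\log^2n$ and $u=cN^{-1/\rho}$. Regularity supplies $N+4$ interpolated states. This gives $c(n\log^2n)^{-2/\bar\rho}$.
3. If $\delta>0$, use case (b) with $u=\delta$ and any $N+4$ states. This gives $c\,\epsilon_{\rm approx}^{1-1/p}$.

The largest of the three bounds is at least a third of their sum. ∎

## E Proofs of Theorems 3 and 4

In the upper bounds, dividing the samples among a constant number of batches changes only constants.

### Proof of Theorem 3

Telescoping (1) gives

$$J(\phi,\pi_\phi)-J(\phi,\pi)=\beta\sum_h\mathbb E^\pi\,\mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi_{\phi,h}(\cdot|s_h)\big).\tag{13}$$

**Upper bound.** For bounded responses with regression function $\tilde f$, least squares over a finite bounded class $\mathcal G$ satisfies [24, Theorem 7.1]

$$\mathbb E\|\hat f-\tilde f\|_2^2\le2\min_{g\in\mathcal G}\|g-\tilde f\|_2^2+C\,\frac{1+\log|\mathcal G|}{n}.$$

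For $h=H,\dots,1$, regress $r_h+\beta\log\hat W_{h+1}$ on $(s_h,a_h)$ over a minimal $u$-net of $\mathcal F$, using a fresh reference batch. Call the result $\hat Q_h$, and set $\hat W_h=\int e^{\hat Q_h/\beta}d\pi_{\rm ref}$, with $\hat W_{H+1}=1$. The regression function is within $C\|\hat Q_{h+1}-Q_{h+1}\|_2$ of $Q_h$, and equals $Q_H$ at the last step. Backward induction gives

$$\mathbb E\|\hat Q_h-Q_h\|_2^2\le C\big(\epsilon_{\rm approx}+u^2+u^{-\rho}/n\big).$$

Let $\hat\pi_h$ have density $e^{\hat Q_h/\beta}/\hat W_h$. Each divergence in (13) is a Bregman divergence of the log-partition function. By Taylor's theorem, it equals half the variance of $(\hat Q_h-Q_h)/\beta$ under an intermediate Gibbs policy. These policies, and the state laws of $\hat\pi$, have densities at most $C$ relative to their reference counterparts. The value gap is therefore at most $C\sum_h\|\hat Q_h-Q_h\|_2^2$. Take $u=n^{-1/(2+\rho)}$.

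**Lower bound.** Keep the reference policy of Appendix D. Let $x_\pm$ be interpolated at the constant scale $u_*$, and give them second-step rewards $\pm u_*$. All other rewards are zero. Start uniformly on $N$ states $s^i$. For $u\le u_*/2$ and independent uniform signs $\xi_i$, move from $(s^i,a)$ to $x_\pm$ with probability $(1\pm a\xi_iu/u_*)/2$. Then $Q_1(s^i,a)=a\xi_iu$, and the optimal mean action is $\xi_i\tanh(u/\beta)$.

Flipping one sign changes the law of the data by a divergence of at most $6nu^2/(Nu_*^2)$. If this is at most $1/2$, then any estimate of $\xi_i$ is wrong with probability at least $1/4$. Apply this to the sign of the mean action of $\hat\pi$ at $s^i$. By (13) and Pinsker's inequality, the expected value gap is at least $\frac\beta8\tanh^2(u/\beta)\ge cu^2$.

Taking $u=cn^{-1/(2+\rho)}$, with $\lfloor c_0u^{-\rho}\rfloor$ interpolated states, gives the first term. Taking $u=\min\{\delta,u_*/2\}$, with $N$ sufficiently large and the zero critic at the first step, gives the second. ∎

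### Proof of Theorem 4

**Upper bound.** The first formula in (3) involves only $Q$ and $W$. Lemmas 1 and 2 therefore apply to $\Psi=\Phi(\phi)$ with $\eta=C\eta_0$. Estimate $\Phi$ on a minimal $1/n$-net of the ball, and return the point with the smallest estimate. With probability at least $1-1/n$, its optimality gap is at most

$$C\Big(\eta_0+\sqrt{d\log(Rn)/n}\Big).$$

Since $\Phi$ is bounded, squaring and taking expectations gives the claim.

**Lower bound.** Use the instances of Appendix D, and guess that $A>0$ exactly when $\sin\omega\hat\phi\le0$. If the guess is wrong, the first term of (10) is nonnegative, so $\Phi(\hat\phi)\ge-bu$.

If $|A|\ge b$, then every $\phi$ with $A\sin\omega\phi\le0$ satisfies

$$\Phi(\phi)\le bu\big(\cos\omega\phi-k_0|\sin\omega\phi|\big).$$

Since $\omega\ge1$ and $R\ge4$, the ball contains a full period. Hence $\min\Phi\le-bu\sqrt{1+k_0^2}$, and a wrong guess costs at least $cbu$. By Lemma 3, some instance has expected squared gap at least $cb^2u^2$. The three choices at the end of Appendix D give $c/n$, $c(n\log^2n)^{-2/\rho}$ and $c\,\epsilon_{\rm approx}$. ∎
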